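# CONVEX PROGRAMS IN GENERAL POSITION AND THEIR CLOSURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a convex program in $R^n$ has the same value as its closure, if its finitely many constraints are rotated independently at random and an adversary then chooses their translations and right-hand sides. We assume that the ground set's relative interior lies in that of the objective's domain, and that each constraint, taken alone, can be met in the relative interior of its own domain. Almost surely, the two values agree whenever the feasible set of the closure has dimension $r\ge1$ with $r\ge\min\{k/2,\,n/3\}$, where $k$ is the number of nonzero right-hand sides.

An example, valid for every choice of rotations, shows that this bound is exact.

Key Words:

(1) Convex programming

(2) Constraint qualification

(3) Boundary structure of convex sets

---

Let $f$ be a real convex function on a nonempty convex set $D\subseteq R^n$, $n\ge2$, extended by $+\infty$ off $D$. Its closure $\mathrm{cl}(f)$ is the supremum of its affine minorants. Three standard facts [12] will be used: (i) $\mathrm{cl}(f)\le f$; (ii) $\mathrm{cl}(f)=f$ on $\mathrm{relint}(D)$; (iii) the sublevel sets of $\mathrm{cl}(f)$ are closed convex subsets of $\mathrm{cl}(D)$.

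Fix a nonempty convex set $K$ and convex functions $f_h:D_h\to R$ for $h\in\{0\}\cup H$, where $H=\{1,\dots,m\}$. We suppose throughout that $\mathrm{relint}(K)\subseteq\mathrm{relint}(D_0)$. Given rotations $\rho_h\in SO(n)$ and translations $t_h\in R^n$, put
$$g_h(x)=f_h(\rho_h^{-1}(x-t_h)).$$
For right-hand sides $b=(b_h)$, consider the program
$$\text{(P)}\qquad \inf f_0(x)\quad\text{subject to } g_h(x)\le b_h\ \ (h\in H),\quad x\in K,$$
and its closure
$$\text{(P}'\text{)}\qquad \inf \mathrm{cl}(f_0)(x)\quad\text{subject to } \mathrm{cl}(g_h)(x)\le b_h\ \ (h\in H),\quad x\in \mathrm{cl}(K).$$
Their values are $v(P)$ and $v(P')$, and $F'$ is the feasible set of (P′).

Duffin [4] and Jeroslow [7] derive a limiting Lagrangean formula from the equality $v(P)=v(P')$. Blair, Borwein and Jeroslow [1] prove this equality under a constraint qualification, of which we need the following case:
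$$\text{some feasible point of (P) lies in }\ \mathrm{relint}(K)\cap\bigcap_{h\in H}\mathrm{relint}(\rho_hD_h+t_h).\tag{1}$$
Slater-type conditions for the corresponding equality in Banach spaces are given in [2].

A corollary in [1] says that two distinct feasible points are enough, provided that $K$ and the domains of the non-closed functions have no line segments in their relative boundaries. That proviso is restrictive: it excludes every polytope of dimension at least two. The question of this note is whether general position can replace it, and *how large the feasible set must then be* if the translations and right-hand sides are chosen after the rotations. This order of choice distinguishes the question from genericity results such as [3] and [9], which discard a null set of all the perturbed data.

The closest earlier work is geometric. Ewald, Larman and Rogers [5] and Zalgaller [15] bound the set of directions of segments and balls in the boundary of a convex body. For two bodies, almost no relative rotation produces parallel segments in parallel supporting hyperplanes [13, §2.3]. Fu, Pokorný and Rataj [6, Theorem A] show that the pairs (direction of a boundary segment, normal along it) form a set of $\sigma$-finite $(n-2)$-dimensional Minkowski content. The case $r=1$, $b=0$ of our theorem can be deduced from theirs by a dimension count.

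All these results concern fixed bodies, whereas a free right-hand side offers a continuum of bodies. Larman and Rogers [8] and Pavlica and Zajíček [11] study the directions of boundary segments and balls of one body that are parallel to a fixed subspace, which applies to the levels of one epigraph. Our borderline case $k=2r$ is akin to the Morse–Sard theorem for differences of convex functions in the plane [10]. We have not found the thresholds below in the literature.

Call $b$ *admissible* if each inequality $f_h(y)\le b_h$ has a solution in $\mathrm{relint}(D_h)$. This holds if $b_h>\inf f_h$ for all $h$, and it is necessary for (1). Let $k(b)$ be the number of $h$ with $b_h\ne0$. Here zero stands for any nominal value fixed before the rotations. "Almost every" refers to Haar measure.

**THEOREM 1:** For almost every $(\rho_1,\dots,\rho_m)$, the following holds for all translations and all admissible $b$. If $F'$ has dimension $r\ge1$ and
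$$k(b)\le 2r\qquad\text{or}\qquad n\le 3r,\tag{2}$$
then (1) holds, and hence $v(P)=v(P')$.

Theorem 3 will show that (2) cannot be weakened.

Theorem 1 rests on a statement about normals. An *$r$-flag* is a pair $(U,\nu)$, where $U$ is an $r$-dimensional subspace of $R^n$ and $\nu$ is a unit vector orthogonal to $U$. For a closed convex set $C$, let $T_r(C)$ be the set of $r$-flags such that $\nu\cdot x$ attains its maximum over $C$ throughout some $r$-dimensional ball in $C$ parallel to $U$. For a closed convex function $f$, put
$$T_r(f)=\bigcup_{b\in R}T_r(\{f\le b\}).$$

**THEOREM 2:** Let $r\ge1$. Let each of $T_1,\dots,T_m$ be of the form $T_r(C)$ or $T_r(f)$, at most $2r$ of them being of the second form. For almost every $(\rho_1,\dots,\rho_m)$, whenever $(U,\nu_i)\in\rho_iT_i$ for all $i$ with a common $U$, the vectors $\nu_1,\dots,\nu_m$ are linearly independent.

The conclusion is unchanged by a common rotation. So, by Fubini's theorem, one of the $\rho_i$ may be fixed as the identity.

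**PROOF OF THEOREM 1:** To the index $0$ assign $T_r(\mathrm{cl}(K))$, with $\rho_0$ the identity. To each $h\in H$ assign one of
$$T_r(\mathrm{cl}(f_h)),\qquad T_r(\{\mathrm{cl}(f_h)\le0\}),\qquad T_r(\mathrm{cl}(D_h)).$$
Discard the null sets given by Theorem 2 for all $r\le n$, all subsets of the indices, and all assignments that use the first alternative at most $2r$ times on the subset. These null sets are finite in number.

Put $C_0=\Delta_0=\mathrm{cl}(K)$. For $h\in H$ put $C_h=\{\mathrm{cl}(g_h)\le b_h\}$ and $\Delta_h=\rho_h\mathrm{cl}(D_h)+t_h$. Take $x\in\mathrm{relint}(F')$, and let $U$ be the subspace parallel to $F'$. Every unit normal at $x$ to a closed convex set containing $F'$ forms, with $U$, an $r$-flag of that set. By (ii) it suffices to show that $x\in\mathrm{relint}(\Delta_j)$ for every $j$. Suppose this fails for some $j$.

By admissibility $C_j$ meets $\mathrm{relint}(\Delta_j)$, so $\mathrm{relint}(C_j)\subseteq\mathrm{relint}(\Delta_j)$ [12, Corollary 6.5.2]. If the sets $\mathrm{relint}(C_h)$ had a common point, they would all contain $x$ [12, Theorem 6.5]. Hence they have none.

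Separating $C_0\times\dots\times C_m$ from the diagonal gives normals to the $C_h$ at $x$, not all zero, whose sum is zero. Normalize the nonzero ones and take a minimal dependent family $(\nu_h)_{h\in I}$. By Theorem 2, $I$ contains more than $2r$ indices $h\in H$ with $b_h\ne0$. Any $|I|-1$ of the $\nu_h$ are independent in $U^\perp$. Therefore
$$k(b)>2r\qquad\text{and}\qquad 2r\le |I|-1\le n-r.\tag{3}$$

By (2), we must have $n=3r$ and $|I|=2r+1$. So any $2r$ of the $\nu_h$ span $U^\perp$. Choose $2r$ of them with $h\ne j$. Since $x\notin\mathrm{relint}(\Delta_j)$, there is a unit normal to $\Delta_j$ at $x$. It lies in $U^\perp$, so it depends linearly on the chosen vectors. This contradicts Theorem 2. Q.E.D.

Three lemmas lead to Theorem 2. We write $B$ for the closed unit ball of the space at hand, and $c$ for positive constants that may change from line to line. The first lemma is a variant of the cap covering of [5], in which the caps may have different depths.

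**LEMMA 1:** Let $g$ be convex on a convex set $\Omega\subseteq R^d$. For each $\alpha$ in an index set, let $0<\delta_\alpha\le1$, and let $\ell_\alpha$ be affine with $\min_\Omega(g-\ell_\alpha)=0$. Suppose that the sets
$$S_\alpha=\{\xi\in\Omega\mid g(\xi)-\ell_\alpha(\xi)\le\delta_\alpha^2\}$$
are compact, have interior points, and lie in a Borel set $O$ of finite volume. Then one can select countably many indices, and attach every $\alpha$ to a selected $\alpha'$, so that
$$\sum_{\text{selected }\alpha'}\mathrm{vol}(S_{\alpha'})\le c\,\mathrm{vol}(O),$$
$$S_\alpha-S_\alpha\subseteq c(S_{\alpha'}-S_{\alpha'}),\qquad |\ell_\alpha-\ell_{\alpha'}|\le c\delta_{\alpha'}^2\ \text{ on }S_{\alpha'}.$$
Here $c$ depends only on $d$.

**PROOF:** John's theorem gives points $x_\alpha$ and centered ellipsoids $J_\alpha$ with $x_\alpha+J_\alpha\subseteq S_\alpha\subseteq x_\alpha+dJ_\alpha$. Call $x_\alpha+\frac12J_\alpha$ the core of $S_\alpha$.

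For $i=0,1,\dots$ in turn, select a maximal family of indices with $2^{-i-1}<\delta_\alpha\le2^{-i}$ whose cores are disjoint from each other and from those already selected. Disjointness gives countability and the volume bound. Attach $\alpha$ to a selected $\alpha'$ such that $\delta_\alpha\le2\delta_{\alpha'}$ and the two cores share a point $z$.

Put $\varphi=\ell_\alpha-\ell_{\alpha'}$ and $\varepsilon=4\delta_{\alpha'}^2$. Then $\varphi\le\varepsilon$ on $S_{\alpha'}$ and $\varphi\ge-\varepsilon$ on $S_\alpha$, so $|\varphi(z)|\le\varepsilon$. The sets $z+\frac12J_\alpha\subseteq S_\alpha$ and $z+\frac12J_{\alpha'}\subseteq S_{\alpha'}$ are symmetric about $z$. Hence $|\varphi-\varphi(z)|\le2\varepsilon$ on both. As $S_{\alpha'}\subseteq z+2dJ_{\alpha'}$, the last assertion follows.

On $z+\frac12J_\alpha$ we have $g-\ell_{\alpha'}\le4\varepsilon=16\delta_{\alpha'}^2$. Shrink this set by the factor $1/16$ toward a zero of $g-\ell_{\alpha'}$. By convexity the result lies in $S_{\alpha'}$. Thus $J_\alpha\subseteq16(S_{\alpha'}-S_{\alpha'})$, while $S_\alpha-S_\alpha\subseteq2dJ_\alpha$. Q.E.D.

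A *cell of size* $\delta\in(0,1]$ is a pair $(N,A)$, where $N$ is a unit vector and $A=-A$ is a compact convex set with $\delta B\cap N^\perp\subseteq A\subseteq N^\perp$. Its *weight* is the $(n-1)$-dimensional volume of $A$. The cell *$M$-covers* the flag $(U,\nu)$ if
$$|\nu-N|\le M\delta,\qquad |\nu\cdot a|\le M\delta^2\ \text{ for } a\in A,\qquad U\cap B\subseteq M(A+\delta B).\tag{4}$$

**LEMMA 2:** $T_r(C)$ is a countable union of sets $T$, each of which has a constant $M$ such that:

(a) for every $\delta\in(0,1]$, $T$ is $M$-covered by countably many cells of size $\delta$ and total weight at most $M$.

$T_r(f)$ is a countable union of sets $T$, each of which has a constant $M$ such that:

(b) for every $\delta\in(0,1]$, $T$ is $M$-covered by countably many cells of size $\delta$ and total weight at most $M/\delta$;

(c) for every $\eta>0$, $T$ is $M$-covered by countably many cells whose sizes $\delta_\alpha\le\eta$ and weights $w_\alpha$ satisfy $\sum\delta_\alpha w_\alpha\le\eta$.

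**PROOF:** Note that (a) implies (b) and (c).

*Reduction to a smooth function.* Write $x=(y,z)\in R^{n-1}\times R$. After one of finitely many signed permutations of the coordinates, a flag has the form
$$\nu=\nu(p)=\frac{(p,-1)}{\sqrt{1+|p|^2}},\qquad U=\{(u,p\cdot u)\mid u\in W\},$$
with $W$ an $r$-dimensional subspace of $R^{n-1}$.

For a flag of $C$, let $Q$ be the intersection of $C$ with a centered ball of integer radius that contains the flag's $r$-ball. The function $g(y)=\min\{z\mid(y,z)\in Q\}$ has the subgradient $q=p$ throughout an $r$-ball parallel to $W$.

For $f$, the level $b=\inf f$ contributes the flags of a single set, which are covered by (a). So consider a flag at a level $b>\inf f$. Let $Q$ be the intersection of the epigraph with a centered ball of integer radius. Take the ball large enough that $Q$ contains the flag's $r$-ball at height $b$, and also points above and below that height.

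The concave function $\beta\mapsto\max\{p\cdot y-z\mid(y,z,\beta)\in Q\}$ is finite near $b$, so it has a supergradient there. Consequently
$$g(y,\beta)=\min\{z\mid(y,z,\beta)\in Q\}+\beta^2/2$$
has a subgradient of the form $q=(p,s)$ throughout an $r$-ball parallel to $W\times\{0\}$.

In both cases $g$ is a closed convex function with compact domain, and only countably many $g$ occur. Its Moreau envelope
$$G(\xi)=\min_{\xi'}\{g(\xi')+|\xi-\xi'|^2/2\}$$
is convex, grows quadratically, and has a 1-Lipschitz gradient. Moreover, $q\in\partial g(\xi)$ implies $\nabla G(\xi+q)=q$. In the second case $G-\beta^2/4$ is convex, because
$$\beta'^2/2+(\beta-\beta')^2/2=\beta^2/4+(\beta'-\beta/2)^2.$$

Let $\ell_q$ be the affine support of $G$ with gradient $q$. Its contact set $\Phi(q)=\{\nabla G=q\}$ is nonempty, compact and convex, and
$$\tfrac12|\nabla G(\xi)-q|^2\le G(\xi)-\ell_q(\xi)\le\tfrac12\,\mathrm{dist}(\xi,\Phi(q))^2.\tag{5}$$

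Fix $G$ and an integer $L$. Let $T$ consist of the flags for which there is a $q$ as above with $|q|\le L$ and
$$L^{-1}(W\cap B)\subseteq\Phi(q)-\Phi(q).$$
In the second case we identify $R^{n-1}$ with $R^{n-1}\times\{0\}$. Countably many such $T$ contain all the flags. Constants may now depend on $G$ and $L$.

*From Lemma 1 to cells.* We shall apply Lemma 1 to families $S_q\supseteq\Phi(q)+\delta_qB$, defined by affine functions whose gradient in $y$ is $p$. For a selected index $\alpha$, put
$$E_\alpha=(S_\alpha-S_\alpha)\cap R^{n-1},\qquad N_\alpha=\nu(p_\alpha),\qquad A_\alpha=\{(u,p_\alpha\cdot u)\mid u\in E_\alpha\}.$$
Since $E_\alpha\supseteq\delta_\alpha B$, the pair $(N_\alpha,A_\alpha)$ is a cell of size $\delta_\alpha$. Its weight satisfies $w_\alpha\le c\,\mathrm{vol}(E_\alpha)$.

Suppose that a flag of $T$ belongs to $q$, and $q$ is attached to $\alpha$. Lemma 1 gives
$$W\cap B\subseteq cE_\alpha,\qquad |(p-p_\alpha)\cdot u|\le c\delta_\alpha^2\ \text{ for }u\in E_\alpha.$$
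In particular $|p-p_\alpha|\le c\delta_\alpha$. These three facts give (4), with $M$ depending only on $n$ and $L$.

In the first case $w_\alpha\le c\,\mathrm{vol}(S_\alpha)$. In the second, let $\tau_\alpha$ be the extent of $S_\alpha$ in the direction $\beta$. The set $S_\alpha-S_\alpha$ contains a cone of height $\tau_\alpha$ over $E_\alpha$, so
$$\tau_\alpha w_\alpha\le c\,\mathrm{vol}(S_\alpha).\tag{6}$$

*Proof of (a) and (b).* Use $S_q=\{G-\ell_q\le\delta^2\}$ for $|q|\le L$. By (5), these sets contain $\Phi(q)+\delta B$ and lie in the compact set $\{|\nabla G|\le L+2\}$. The selected ones therefore have total volume at most $c$. This gives (a). It also gives (b), by (6), since $\tau_\alpha\ge\delta$.

*Proof of (c).* The idea is to subtract almost all the curvature of $G$ in the direction $\beta$, which makes the sets $S_q$ tall.

Since $G-\beta^2/4$ is convex, the coordinate $\beta$ takes a single value $\beta_q$ on $\Phi(q)$. This value depends continuously on $q$. Put
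$$\psi_q(\theta)=\min_y\,(G-\ell_q)(y,\beta_q+\theta),\qquad \kappa(q)=\liminf_{\theta\to0}2\psi_q(\theta)/\theta^2.$$
The function $\psi$ is jointly continuous, and $\theta^2/4\le\psi_q(\theta)\le\theta^2/2$. So $\kappa$ is a Borel function with values in $[\frac12,1]$.

Let $0<\eta<\frac14$. By the definition of $\kappa$, the ball $\{|q|\le L\}$ splits into countably many disjoint nonempty Borel sets $P_j$ with the following property. There are a rational $\kappa_j>0$ and a closed interval $I_j$ with rational ends such that, for all $q\in P_j$,
$$\beta_q\in\mathrm{int}(I_j),\qquad \kappa(q)<\kappa_j+2\eta,\qquad \psi_q(\theta)\ge(\kappa_j+\eta)\theta^2/2\ \text{ if }\beta_q+\theta\in I_j.\tag{7}$$
Necessarily $\kappa_j+\eta\le1$.

The measure $\mu(O)=\mathrm{vol}\{\xi\mid\nabla G(\xi)\in O\}$ is finite on bounded sets, hence regular. Choose open sets $O_j\supseteq P_j$ with $\sum_j\mu(O_j)\le\mu(LB)+1$.

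Fix $j$. On $\Omega=R^{n-1}\times I_j$, let $\tilde G$ be the largest closed convex minorant of $G-\kappa_j\beta^2/2$. For $q\in P_j$ put
$$\tilde\ell_q=\ell_q-\kappa_j\beta_q\beta+\kappa_j\beta_q^2/2,$$
$$\Gamma_q=G-\kappa_j\beta^2/2-\tilde\ell_q=G-\ell_q-\kappa_j(\beta-\beta_q)^2/2.$$
By (7), on $\Omega$ we have $(\beta-\beta_q)^2/2\le(G-\ell_q)/(\kappa_j+\eta)$. Hence $\Gamma_q\ge\eta(G-\ell_q)$ there. The right side is convex and continuous, so
$$\eta(G-\ell_q)\le\tilde G-\tilde\ell_q\le\Gamma_q\le G-\ell_q\quad\text{on }\Omega.\tag{8}$$

Thus $\tilde\ell_q$ supports $\tilde G$ along $\Phi(q)$. By (5) and (8), for all small $\delta$ the set $\{\xi\in\Omega\mid\tilde G-\tilde\ell_q\le\delta^2\}$ is compact, contains $\Phi(q)+\delta B$, and is mapped into $O_j$ by $\nabla G$.

By (7) there are arbitrarily small $\theta\neq0$ with $\psi_q(\theta)\le(\kappa_j+2\eta)\theta^2/2$. For such $\theta$, we have $\Gamma_q\le\eta\theta^2$ at some point of height $\beta_q+\theta$. Choose one so small that $\delta_q=\sqrt\eta\,|\theta|$ is at most $\eta$ and is small in the sense of the preceding paragraph. The corresponding set $S_q$ has extent $\tau_q\ge\delta_q/\sqrt\eta$.

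Apply Lemma 1 to $\tilde G$ and these sets. By (6), the resulting cells satisfy
$$\sum_\alpha\delta_\alpha w_\alpha\le c\sqrt\eta\,\sum_\alpha\mathrm{vol}(S_\alpha)\le c\sqrt\eta\,\mu(O_j).$$
Summing over $j$ gives $c\sqrt\eta$. Neither $c$ nor $M$ depends on $\eta$, so (c) follows. Q.E.D.

**LEMMA 3:** Fix $m\ge2$, $M\ge1$ and $\gamma>0$. Let $Z_1,\dots,Z_m$ be cells of the same size $\delta$, with weights $w_1,\dots,w_m$, and let $\rho_1,\dots,\rho_m$ be independent uniform rotations. Let $\mathcal E$ be the event that there are $r$-flags $(U,\nu_i)$, with a common $U$ and $M$-covered by $\rho_iZ_i$, such that
$$\nu_m\in\mathrm{span}(\nu_1,\dots,\nu_{m-1}),\qquad \Big|\sum_{i<m}\lambda_i\nu_i\Big|\ge\gamma|\lambda|\ \text{ for all }\lambda\in R^{m-1}.\tag{9}$$
If $\delta\le\delta_0$, then $\Pr(\mathcal E)\le c\,\delta^{2r}w_1\cdots w_m$. Here $c$ and $\delta_0>0$ depend only on $n,m,M,\gamma$.

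**PROOF:** The event is a compact set of rotations. Put $e=n-m+1$. We may assume $e\ge r$, for otherwise $\mathcal E$ is empty.

Write $\rho_iZ_i=(N_i,A_i)$. Almost surely $V=\{N_1,\dots,N_{m-1}\}^\perp$ has dimension $e$, and $N_m\notin V$. Let $v$ be the projection of $N_m$ on $V$, and put $\bar N=(N_m-v)/|N_m-v|$. Let $\tau$ be the rotation in the plane of $N_m$ and $\bar N$ that takes $N_m$ to $\bar N$ (the identity if $v=0$). Then $\|\tau-\mathrm{Id}\|\le2|v|$.

Put $\bar A=\tau A_m$. With a constant $c_1\ge1$ to be chosen, define
$$E=V\cap B\cap c_1A_1\cap\dots\cap c_1A_{m-1}\cap c_1\bar A.$$
The space $V$ is orthogonal to $N_1,\dots,N_{m-1}$ and to $\bar N$. So $E$ is a symmetric convex body in $V$ containing $\delta B\cap V$. Let $E^\circ$ be its polar in $V$. We claim that, on $\mathcal E$,
$$E\text{ contains the unit ball of an }r\text{-dimensional subspace},\tag{10}$$
$$v\in c\delta^2E^\circ.\tag{11}$$

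Write $\nu_m=\sum_{i<m}\lambda_i\nu_i$, where $|\lambda|\le1/\gamma$. By (4), $|v|\le|N_m-\sum_{i<m}\lambda_iN_i|\le c\delta$. For small $\delta$, the inequality in (9) also holds for the $N_i$, with $\gamma/2$ in place of $\gamma$.

Let $u\in U\cap B$, and let $u'$ be its projection on $V$. Since $|N_i\cdot u|\le M\delta$, we get $|u-u'|\le c\delta$. Then (4) gives $u'\in MA_i+c\delta B$ for $i<m$. But $u'\in N_i^\perp$ and $A_i\supseteq\delta B\cap N_i^\perp$, so $u'\in cA_i$. Since $\|\tau-\mathrm{Id}\|\le c\delta$, the same argument gives $u'\in c\bar A$. For small $\delta$, the projection shortens vectors of $U$ by at most half. So (10) holds for a suitable $c_1$.

Next let $x\in E$, and write $x=\tau a$ with $a\in c_1A_m$ and $|a|\le1$. Since $N_m\cdot a=0$,
$$v\cdot x=N_m\cdot x=(N_m-\nu_m)\cdot(x-a)-\nu_m\cdot a+\sum_{i<m}\lambda_i\,\nu_i\cdot x.$$
By (4), each term is at most $c\delta^2$ in absolute value. This proves (11).

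Now condition on $N_1,\dots,N_{m-1}$ and $\bar N$. Given all of $N_1,\dots,N_m$, the sets $A_1,\dots,A_{m-1},\bar A$ are independent and uniformly rotated within their hyperplanes, and their joint law does not involve $v$. Given $N_1,\dots,N_{m-1}$, the vectors $v$ and $\bar N$ are independent, because $N_m$ is uniform on the sphere. Under our conditioning, therefore, $v$ is independent of $E$. Its density in $V$ is bounded on $\frac12B$, and $c\delta^2E^\circ\subseteq c\delta B\subseteq\frac12B$ for small $\delta$.

By John's theorem, $\mathrm{vol}(E)\,\mathrm{vol}(E^\circ)\le c$. So, given $E$, the probability of (11) is at most $c\delta^{2e}/\mathrm{vol}(E)$. If (10) holds, then $\delta^{e-r}\le c\,\mathrm{vol}(E)$, and hence
$$\frac{\delta^{2e}}{\mathrm{vol}(E)}\le c\,\delta^{2r}\,\mathrm{vol}(E).$$
Put $E^*=\{x\in E\mid|x|\ge\frac12\}$. Under (10), $E$ contains a unit vector $u$, and $\frac34u+\frac14E\subseteq E^*$. Thus $\mathrm{vol}(E)\le4^e\,\mathrm{vol}(E^*)$. The conditional probability of $\mathcal E$ is therefore at most $c\delta^{2r}$ times the conditional expectation of $\mathrm{vol}(E^*)$.

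Finally, fix $x\in V$ with $\frac12\le|x|\le1$. A symmetric convex set that contains a given fraction of a centered sphere contains at least that fraction of the ball. So $x\in c_1A_i$ has probability at most $cw_i$, and $x\in c_1\bar A$ has probability at most $cw_m$. These events are independent. Integrating over $x$ bounds the expectation of $\mathrm{vol}(E^*)$ by $cw_1\cdots w_m$. Q.E.D.

**PROOF OF THEOREM 2:** A dependent family of unit vectors has a minimal dependent subfamily. That subfamily has at least two members and satisfies (9) for some rational $\gamma>0$. By countable additivity we may fix the subfamily and $\gamma$, and replace each $T_i$ by one of the pieces from Lemma 2. Take a common $M$ for these pieces.

Single out one index, choosing one that comes from a function if there is any. Cover its piece as in (c), with $\eta\le\delta_0$. For each cell of this cover, of size $\delta_\alpha$, cover the other pieces by cells of size $\delta_\alpha$. Use (a) for sets and (b) for functions, so that (b) is used at most $2r-1$ times.

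Summing Lemma 3 over all choices of cells, the exceptional rotations have outer measure at most
$$c\sum_\alpha\delta_\alpha^{2r}\,w_\alpha\,\delta_\alpha^{-(2r-1)}=c\sum_\alpha\delta_\alpha w_\alpha\le c\eta.$$
Let $\eta\to0$. Q.E.D.

**REMARK:** Taking $r\ge1$ in Theorem 1 gives the analogue of the corollary of [1], with no hypothesis on boundary segments. For almost all rotations and admissible $b$, two feasible points imply $v(P)=v(P')$ if $k(b)\le2$ or $n\le3$.

One point is not enough, even for $b=0$. Let $K=B$, let $f_0$ be $1$ on the sphere and $0$ inside, and impose $|x-t|-1\le0$ with $|t|=2$. For every rotation, $v(P)=1$ and $v(P')=0$.

The same method gives a dichotomy for Slater's condition.

**COROLLARY:** Let $f_1,\dots,f_m$ be finite convex functions on $R^n$. For almost all rotations, all translations and all $b_h>\inf f_h$, either some $x$ satisfies $g_h(x)<b_h$ for every $h$, or the set $\{x\mid g_h(x)\le b_h,\ h\in H\}$ is empty or has dimension at most $n/3$.

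**PROOF:** Suppose that there is no such $x$, and that the set has dimension $r\ge1$. The interiors $\{g_h<b_h\}$ of the sublevel sets have no common point. The separation argument that led to (3), with $K=R^n$, gives $2r\le n-r$. Q.E.D.

We end with an example showing that a gap can persist under all rotations as soon as (2) fails. Its Cantor sets are in the spirit of Whitney's counterexample [14].

**THEOREM 3:** Let $r\ge1$, $n>3r$ and $m=2r+1$. There are $K$, $f_0$ and a finite convex function $f=f_1=\dots=f_m$ with the following property. For *every* choice of rotations, there are translations and an admissible $b$ such that (P) and (P′) have the same $r$-dimensional feasible set, while $v(P)=1$ and $v(P')=0$.

**PROOF:** *The Cantor sets.* Put $u_h=(1,h,\dots,h^{r-1})\in R^r$. Any $r$ of these vectors form a basis. Put $\Psi_0(s)=\sum_hs_hu_h$ for $s\in[-1,1]^m$. We construct $\varepsilon>0$ and sets $X_1,\dots,X_m\subseteq[-1,1]$ such that:

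(A) every $C^1$ map $\Psi:[-1,1]^m\to R^r$ with $|\Psi(0)|\le\varepsilon$ and $\|D\Psi-D\Psi_0\|\le\varepsilon$ has a zero in $X_1\times\dots\times X_m$;

(B) each $X_h$ is the image of a bounded set of reals under a map with $|s(\sigma)-s(\sigma')|\le c|\sigma-\sigma'|^2$.

Let $\Lambda=\sum|u_h|$. Choose $c_*$ so that the coordinates of any $y$, in any of the bases above, are at most $c_*|y|$ in absolute value. Fix an integer $M\ge c_*\Lambda+1$. Since $m/r>2$, there is an integer $q\ge2M$ with $q^{m/r}\ge p^2$, where $p=4Mq+1$.

Call $h$ *active* at step $j\ge2$ if $j-h$ is congruent modulo $m$ to one of $0,\dots,r-1$. Exactly $r$ indices are active at each step. The steps $j_1<j_2<\cdots$ at which a given $h$ is active satisfy $j_i\ge mi/r-m$. Put
$$X_h=\Big\{\sum_i d_iq^{-j_i}\ \Big|\ d_i\text{ integers},\ |d_i|\le Mq\Big\}\subseteq[-1,1].$$

For (B), label a digit sequence by $\sigma=\sum_id_ip^{-i}$. If two sequences first differ at place $i$, then
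$$|\sigma-\sigma'|\ge\tfrac12p^{-i},\qquad |s-s'|\le4Mq^{1-j_i}\le4Mq^{m+1}p^{-2i}.$$

For (A), put $\varepsilon=\Lambda/(2rMq)$ and $s^1=0$. Suppose that $|\Psi(s^{j-1})|\le\Lambda q^{1-j}$, as is true for $j=2$. Express $-\Psi(s^{j-1})$ in the basis of the $u_h$ active at step $j$. Round the coefficients to the nearest multiples $dq^{-j}$, so that $|d|\le Mq$. Add them to the active coordinates of $s^{j-1}$ to obtain $s^j$. Then
$$|\Psi(s^j)|\le\tfrac12\Lambda q^{-j}+\varepsilon rMq^{1-j}=\Lambda q^{-j}.$$
The limit of the $s^j$ is the required zero.

*The function.* For each $h$, and each pair of rational vectors $\alpha,\beta\in R^n$ with $\alpha+s\beta\neq0$ on $[-1,1]$, consider the unit vectors
$$\frac{\alpha+s\beta}{|\alpha+s\beta|},\qquad s\in X_h.$$
By (B), after dilating the labels, each of these countably many families is the image of a bounded set under a map satisfying
$$|\nu(\sigma)-\nu(\sigma')|\le(\sigma-\sigma')^2/2.\tag{12}$$
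Translate the label sets into $[1,\infty)$, at mutual distances at least $2$. Then (12) holds on their union $\Sigma$. Define
$$f(x)=\sup_{\sigma\in\Sigma}\{\sigma^2\nu(\sigma)\cdot x-\sigma^4/2\}.$$
This function is convex, and it is finite because $f(x)\le|x|^2/2$.

Let $x=\sigma^2\nu(\sigma)+y$ with $y\in B\cap\nu(\sigma)^\perp$. The term with label $\sigma$ equals $\sigma^4/2$. By (12), the term with label $\sigma'$ is at most
$$\sigma'^2\sigma^2+\sigma'^2\frac{(\sigma-\sigma')^2}{2}-\frac{\sigma'^4}{2}=\frac{\sigma^4}{2}-\frac{(\sigma-\sigma')^2}{2}\big[(\sigma+\sigma')^2-\sigma'^2\big]\le\frac{\sigma^4}{2}.$$
Therefore
$$B\cap\nu(\sigma)^\perp\ \subseteq\ \{f\le\sigma^4/2\}-\sigma^2\nu(\sigma)\ \subseteq\ \{x\mid\nu(\sigma)\cdot x\le0\}.\tag{13}$$

*The program.* Split $R^n=R^{2r}\times R^r\times R^{n-3r}$. Let $K$ consist of the points whose third block is nonnegative, and let $W$ be the face on which that block is zero. On $D_0=K$, put $f_0=1$ on $W$ and $f_0=0$ elsewhere. This function is convex, and $\mathrm{cl}(f_0)=0$ on $K$.

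Let $a_1,\dots,a_m$ be the vertices of a simplex in $R^{2r}$ with centroid $0$, and let $\omega=(1,\dots,1)\in R^{n-3r}$. Given any rotations, choose rational $\alpha_h,\beta_h$ with $\rho_h\alpha_h$ close to $(a_h,0,\omega)$ and $\rho_h\beta_h$ close to $(0,u_h,0)$. Put $z_h=\rho_h(\alpha_h+s_h\beta_h)$.

For every $s\in[-1,1]^m$, the first blocks of the $z_h$ are the vertices of a simplex with $0$ in its interior. So there are unique $\lambda_h(s)>0$, with sum $m$, such that the first block of $\sum\lambda_h(s)z_h$ vanishes. The third block of this sum is positive. As the approximation improves, each $\lambda_h$ tends to $1$ in $C^1$, so the second block $\Psi(s)$ tends to $\Psi_0$ in $C^1$. For a good enough approximation, (A) gives a zero $s$ of $\Psi$ with $s_h\in X_h$.

For this $s$, we have $z_h/|z_h|=\rho_h\nu(\sigma_h)$ with $\sigma_h\in\Sigma$. Take
$$b_h=\sigma_h^4/2,\qquad t_h=-\sigma_h^2\rho_h\nu(\sigma_h).$$
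By (13), $b$ is admissible, and
$$B\cap z_h^\perp\subseteq\{g_h\le b_h\}\subseteq\{x\mid z_h\cdot x\le0\}.$$

On $K$, the linear form $\sum\lambda_hz_h\cdot x$ is nonnegative and vanishes only on $W$. Hence every feasible point lies in
$$U=W\cap z_1^\perp\cap\dots\cap z_m^\perp,$$
and every point of $U\cap B$ is feasible. The projections of the $2r+1$ vectors $z_h$ on $W$ are dependent, and their first blocks span $R^{2r}$. So they have rank $2r$, and $\dim U=3r-2r=r$.

The two programs have the same feasible set, since $K$ is closed and $f$ is continuous. That set lies in $W$, so $v(P)=1$ and $v(P')=0$. Q.E.D.

The example also shows that the dimension $\lfloor n/3\rfloor$ in the Corollary is attained, for $n\ge3$ and all rotations. Take $r=\lfloor n/3\rfloor$. If $n=3r$, omit the third block and $K$. If $n>3r$, treat $K$ as the additional constraint $\max_{j>3r}(-x_j)\le0$, whose rotation can be removed by rotating the whole system.
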